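# Testing a Collection of Distributions Against a Finite Menu

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following problem in distribution testing. A sample consists of a bin $i\in[n]$, drawn with unknown weights, and a label drawn from an unknown distribution $x_i$ on $[k]$. Given a fixed *menu* $C$ of distributions on $[k]$, we must decide whether every $x_i$ belongs to $C$, or whether the joint distribution is $\epsilon$-far from having this property. All such problems are preserved by the bin-splitting reduction of Diakonikolas and Kane. They include closeness testing, which takes $\Theta(n^{2/3})$ samples, and binary conditional independence testing, which takes $\Theta(n^{6/7})$.

We show that for **every** rational $\theta\in[6/7,1)$ there is a **finite** menu with sample complexity $\Theta(n^\theta)$. Conversely, every finite menu containing two distributions of full support has a rational exponent in this interval. For an arbitrary closed menu containing a distribution of full support, we give a formula for the exponent, and show that it is less than $1$ if and only if the menu is algebraic.

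Our testers split the bins and then estimate one polynomial, whose coefficients may be fractional powers of $n$. Our lower bounds use duality to show that such testers achieve the optimal exponent.

## 1 Introduction

### 1.1 Background

Many properties of distributions on $[n]$ can be tested with far fewer than $n$ samples. A basic example is closeness: for constant $\epsilon$, deciding whether two unknown distributions are equal or $\epsilon$-far takes $\Theta(n^{2/3})$ samples [BFR+13, Val11, CDVV14]. Diakonikolas and Kane [DK16] derived this bound, and many others, from one operation. They split the heavy bins into lighter ones and apply an $\ell_2$ tester.

Splitting is valid for closeness because the property constrains only the ratio of the masses within each bin. The same is true of any other constraint on these ratios, for any number of distributions. This suggests a question: *which sample complexities occur among all such constraints?*

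We state the question in the sampling model for collections with unknown weights [LRR13, DK16]. Each bin carries a distribution on a fixed set of labels, and the constraint is that this distribution lies in a known set $C$. Closeness corresponds to $C=\{(1/2,1/2)\}$. Conditional independence of two bits given the bin corresponds to the set of product distributions on $\{0,1\}^2$. Canonne, Diakonikolas, Kane and Stewart [CDKS18] showed that the latter takes $\Theta(n^{6/7})$ samples.

In both cases the optimal tester estimates a nonnegative polynomial that vanishes on $C$. If its degree is $K$, the resulting exponent is $1-1/(2K-1)$. One might therefore expect the possible exponents to form a discrete sequence. We show that this is false even for finite $C$. To our knowledge, the question has not been studied for general menus.

### 1.2 Notation

Let $\Delta$ be the simplex of distributions on $[k]$, and $H$ its affine hull. A point of $\Delta$ is *positive* if it has full support. A *menu* is a nonempty closed set $C\subseteq\Delta$. It is *algebraic* if it is the zero set in $\Delta$ of a polynomial.

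For a distribution $p$ on $[n]\times[k]$, let $w_i$ be the mass of bin $i$, and $x_i\in\Delta$ the conditional distribution of the label. The property $\mathcal P_C$ requires $x_i\in C$ whenever $w_i>0$. The $\ell_1$ distance from $p$ to $\mathcal P_C$ lies between $d(p)/2$ and $d(p)$, where
$$d(p)=\sum_i w_i\,\mathrm{dist}(x_i,C)$$
and $\mathrm{dist}$ is the $\ell_1$ distance. Let $S_C(n,\epsilon)$ be the least number of samples that distinguishes $p\in\mathcal P_C$ from $p$ being $\epsilon$-far, with probability $2/3$. The *exponent* of $C$ is
$$\theta(C)=\inf\{\theta\ge 0: S_C(n,\epsilon)=O(n^\theta)\text{ for every fixed }\epsilon>0\}.$$

We write $|u|$ for the $\ell_1$ norm, and set
$$U=\{sx:0\le s\le1,\ x\in\Delta\},\qquad \hat C=\{sx:0\le s\le 1,\ x\in C\}.$$
For a polynomial or power series $g$ on $\mathbb R^k$, $g_j$ is its homogeneous part of degree $j$, and $\|g\|$ is the sum of the absolute values of its coefficients. We identify polynomials of degree at most $j$ on $H$ with forms of degree $j$ on $\mathbb R^k$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $C$, $\epsilon$ and other fixed parameters, but never on $n$ or on the scales $\lambda,\tau,\omega$ used below.

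### 1.3 Our Contributions

Our main result is the following.

**Theorem 1.1.** *For every rational $\theta\in[6/7,1)$ there are an integer $k$ and a finite menu $C$, with at least two positive members, such that $S_C(n,\epsilon)=\Theta(n^\theta)$ for every sufficiently small constant $\epsilon$.*

No other exponents occur for such menus.

**Theorem 1.2.** *Let $C$ be a finite menu with a positive member. Then $\theta(C)$ is a rational number less than $1$, and $S_C(n,\epsilon)=O(n^{\theta(C)})$. If $C$ has two positive members, then $\theta(C)\ge6/7$. For given $k$ and $|C|$, only finitely many exponents occur.*

Thus the exponents of finite menus with two positive members form **exactly the set $\mathbb Q\cap[6/7,1)$**. Hierarchy theorems in property testing [GKNR12] obtain prescribed complexities from constructions whose parameters vary with the input size. Here the property is given by one finite list, independent of $n$, and the same condition is imposed on every bin.

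Theorem 1.2 rests on a formula for the exponent of a general menu. It involves a quantity $\kappa(C)\in[0,\infty]$, defined in Section 2.2 through polynomial inequalities.

**Theorem 1.3.** *Let $C$ be a menu with a positive member. Then*
$$\theta(C)=1-\frac1{2\kappa(C)+1},$$
*and for every $0<\theta'<\theta(C)$ there is an $\epsilon>0$ with $S_C(n,\epsilon)=\Omega(n^{\theta'})$. Moreover, $\theta(C)<1$ if and only if $C$ is algebraic.*

For hypersurfaces, the degree does determine the answer. The cases $D=1,2$ of the next theorem include the two known examples above.

**Theorem 1.4.** *Let $C$ be the zero set in $\Delta$ of an irreducible polynomial of degree $D$ on $H$, whose gradient is nonzero at some positive member of $C$. Then $S_C(n,\epsilon)=\Theta(n^{1-1/(4D-1)})$ for every sufficiently small constant $\epsilon$.*

We do not determine the dependence on $\epsilon$. We also leave open whether every infinite algebraic menu has a rational exponent.

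### 1.4 Prior Techniques and Overview of our Approach

With $m$ samples, a bin of mass $1/n$ is seen $\lambda=m/n$ times on average, and normalized statistics fluctuate by $\tau=m^{-1/2}$. A nonnegative form of degree $K$ vanishing on $C$ gives a signal of order $\lambda^{K-1}$. This is the mechanism in [CDKS18], the work closest to ours. If the critical relation is $\tau=\lambda^\kappa$, then $m=n^{2\kappa/(2\kappa+1)}$. We must therefore make $\kappa$ fractional.

The starting point is that the polynomial need only be nonnegative up to the noise level. In our menus there is a point $q\notin C$ at which all nonnegative polynomials of degree $K$ vanishing on $C$ also vanish. Another polynomial of degree $K$ is positive at $q$, but is negative in a thin cusp at a menu point $o$. The tester includes this polynomial with a small weight. On heavy bins a term of degree $K+1$ compensates for its negative part, and on light bins the negative part is below the noise. The largest safe weight is a power of $\tau$ determined by the shape of the cusp.

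To force every tester into this tradeoff, we attach paths of lines with menu points on them. These leave only a two-dimensional space of useful polynomials. The construction draws on Hilbert's perturbation method for nonnegative forms [Hil88, Rez07]. Its odd cycles are analogous to the one in the Horn form [HN63]. Chains of quadratic equations like those defining our cusp are familiar from the study of error bounds [Stu00].

For lower bounds, we hide the signal among heavier bins that satisfy the property, as in [Val11, DK16, CDKS18]. We obtain the rest of the hard instance from a separation theorem. Duality between linear estimators and moment matching was developed for estimation problems in [VV11, WY16, PW19].

### 1.5 Organization

Section 2 gives the testers and the menus, and Section 3 gives the lower bounds. Appendix A contains the path construction.

## 2 A Reduction to Polynomial Certificates and its Applications

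### 2.1 From Certificates to Testers

Given a multiset of bins, the *split distribution* of [DK16] divides each bin into one more equal part than its multiplicity in the multiset. Each part keeps the label distribution $x_i$. This preserves $d(p)$, and one sample from $p$ simulates one sample from the split distribution.

**Fact 2.1** ([DK16]). *If the multiset consists of $\mathrm{Poi}(m)$ samples from $w$, then the bin masses $w'$ after splitting satisfy $\mathbb E\|w'\|_2^2\le1/m$.*

**Definition 2.2.** Let $\lambda,\tau\in(0,1]$. A *$(\lambda,\tau)$-certificate* is a polynomial $g$ on $\mathbb R^k$ such that
$$\|g\|\le1,\qquad g=0\ \text{ on }\hat C,\qquad g(u)\ge-\tau(|u|+\lambda)\ \text{ on }U.$$
The set of certificates of degree at most $L$ is denoted $\mathcal G_L(\lambda,\tau)$.

This set is compact and convex. Every homogeneous part of a certificate vanishes on $C$.

**Lemma 2.3.** *Let $\epsilon\le1$ and $\lambda\le\epsilon/100$. Suppose that $g\in\mathcal G_L(\lambda,\tau)$ satisfies $g(sx)\ge 2\cdot10^4\epsilon^{-2}\tau s$ whenever $\lambda\le s\le1$ and $\mathrm{dist}(x,C)\ge\epsilon/2$. Then $S_C(n,\epsilon)=O(\tau^{-2}+n\lambda)$.*

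*Proof.* We use the following tester.

> **Algorithm** Test-Menu
>
> **Input:** Sample access to $p$ on $[n]\times[k]$, $\epsilon>0$, and the certificate $g$.
>
> **Output:** "YES" if $p\in\mathcal P_C$ and "NO" if $p$ is $\epsilon$-far, each with probability at least $2/3$.
>
> 1. Let $m=c_0(\tau^{-2}+n\lambda/\epsilon)$ for a large constant $c_0$. Split the bins using $\mathrm{Poi}(m)$ samples.
> 2. Draw $L$ independent batches of $\mathrm{Poi}(m)$ samples from the split distribution. Let $X_{i,r}\in\{0,1\}^k$ indicate the label of the first sample from bin $i$ in batch $r$, with $X_{i,r}=0$ if there is none.
> 3. Obtain $Z_i$ from $g$ by replacing each monomial $u_{l_1}\cdots u_{l_j}$ with $X_{i,1}(l_1)\cdots X_{i,j}(l_j)$.
> 4. Return "YES" if and only if $Z=\sum_iZ_i\le\tau m$.

Below, $w_i$ and $x_i$ refer to the split distribution. With probability at least $9/10$, it has $n'\le n+2m$ bins and $\sum_i w_i^2\le20/m$. Fix such a split.

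The vectors $X_{i,r}$ are independent, with mean $s_ix_i$, where $s_i=1-e^{-mw_i}$. Hence $\mathbb EZ=\sum_ig(s_ix_i)$. Since $g(0)=0$ and $\|g\|\le1$, we have $|Z_i|\le|X_{i,1}|$, so $\mathrm{Var}\,Z\le m$. Thus $|Z-\mathbb EZ|<\tau m$ except with probability $1/c_0$. If $p\in\mathcal P_C$, then $\mathbb EZ=0$, which proves completeness.

If $p$ is $\epsilon$-far, the bins with $\mathrm{dist}(x_i,C)\ge\epsilon/2$ have mass at least $\epsilon/4$. Discard those with $mw_i>320/\epsilon$, which have mass at most $\epsilon/16$. Also discard those with $mw_i<2\lambda$, which have mass at most $2\lambda n'/m\le\epsilon/16$. The remaining ones have mass at least $\epsilon/8$, and satisfy $s_i\ge\lambda$ and $s_i\ge\epsilon mw_i/321$. They contribute at least $7\tau m$ to $\mathbb EZ$. All other bins contribute at least $-\tau(m+\lambda n')\ge-2\tau m$. This proves soundness. Stopping after $O(m)$ samples changes the error probability by an arbitrarily small constant. ∎

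### 2.2 The Critical Exponent

For $A\ge1$, let $T_L(\lambda;A)$ be the supremum of the $\tau\in(0,1]$ with the following property:
$$\text{for each }y\in\Delta\text{ with }\mathrm{dist}(y,C)\ge 1/A,\text{ some }g\in\mathcal G_L(\lambda,\tau)\text{ has }g(\lambda y)\ge A\tau\lambda. \tag{1}$$
We set $\sup\emptyset=0$. Rescaling $g$ shows that (1) holds for all $\tau<T_L(\lambda;A)$.

If $C$ is not algebraic, there is a $y\in\Delta\setminus C$ at which all polynomials vanishing on $C$ vanish. Then $T_L=0$ for large $A$, and we set $\kappa_L=\infty$.

If $C$ is algebraic, $T_L$ is semialgebraic by the Tarski–Seidenberg theorem [BCR98]. We use a standard consequence of Puiseux's theorem.

**Fact 2.4.** *Let $f(\lambda,z)\ge0$ be semialgebraic. For each $z$, as $\lambda\to0^+$, either $f$ is eventually zero or $f\sim c\lambda^r$ with $c>0$ and $r\in\mathbb Q$. Only finitely many $r$ occur as $z$ varies.*

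The last assertion holds because each $f(\cdot,z)$ satisfies a nonzero polynomial equation of bounded degree, and $r$ is determined by an edge of its Newton polygon.

Since $T_L$ is nonincreasing in $A$, its exponent is constant for large $A$. Call this constant $\kappa_L$, with $\kappa_L=\infty$ if $T_L$ is eventually zero. The sequence $\kappa_L$ is nonincreasing, and we define
$$\kappa(C)=\inf_L\kappa_L.$$
If $C$ is the zero set of a form $R$ of degree $D$, a multiple of $R^2$ shows that $\kappa_{2D}\le2D-1$. Therefore $\kappa(C)$ is finite exactly when $C$ is algebraic.

**Proposition 2.5.** *If $\kappa_L<\infty$, then $S_C(n,\epsilon)=O(n^{2\kappa_L/(2\kappa_L+1)})$.*

*Proof.* Fix a large $A\ge 2/\epsilon$. Put $\lambda=n^{-1/(2\kappa_L+1)}$ and $\tau=T_L(\lambda;A)/2=\Theta(\lambda^{\kappa_L})$. We combine the certificates in (1) into one.

Choose $g^1,\dots,g^r\in\mathcal G_L(\lambda,\tau)$ to be a basis of its span with maximal determinant. By Cramer's rule, every element of $\mathcal G_L(\lambda,\tau)$ is a combination of them with coefficients in $[-1,1]$. Let $g^*(u)$ be the average of $g^i(lu/L)$ over $i\in[r]$ and $l\in[L]$. This is a certificate.

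At $u=sy$, each term is at least its absolute value minus $2\tau(s+\lambda)$. Inverting a Vandermonde matrix gives
$$g^*(sy)\ge c\sum_{i,j}s^j|g^i_j(y)|-2\tau(s+\lambda),$$
where $c>0$ depends only on $k$ and $L$. If $s\ge\lambda$ and $\mathrm{dist}(y,C)\ge1/A$, the sum is at least
$$\frac s\lambda\max_{g\in\mathcal G_L(\lambda,\tau)}g(\lambda y)\ge A\tau s.$$
So $g^*(sy)\ge(cA-4)\tau s$, and Lemma 2.3 applies. ∎

For a finite menu, the infimum over $L$ is attained.

**Proposition 2.6.** *If $C$ is finite, then $\kappa(C)=\kappa_{2|C|}$. It is rational, and takes finitely many values for given $k$ and $|C|$.*

*Proof.* Let $L_0=2|C|$, and let $F$ be the form of degree $L_0$ given on $\Delta$ by
$$F=\prod_{c\in C}F_c,\qquad F_c(x)=\|x-c\|_2^2+\sum_{l:\,c_l=0}x_l.$$
It is nonnegative with zero set $C$, so $\kappa_{L_0}<\infty$.

Let $L\ge L_0$, $g\in\mathcal G_L(\lambda,\tau)$ and $c\in C$. For each $s\in[0,1]$, the function $x\mapsto g(sx)$ vanishes at $c$, is at least $-2\tau$, and has bounded second derivatives. Its gradient at $c$, along the smallest face of $\Delta$ containing $c$, is therefore $O(\sqrt\tau)$. By interpolation in $s$, the same holds for each $g_j$. Taylor's formula gives
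$$|g_j(x)|\lesssim F_c(x)+\sqrt\tau\,\|x-c\|_2\lesssim F_c(x)+\tau.$$
Since $\min_cF_c\lesssim F$, we obtain $|g_j|\lesssim F+\tau$ on $\Delta$.

Hence, for a constant $c_1$, the polynomial $g'=\sum_{j<L_0}g_j+c_1F$ satisfies $g'(u)\ge g(u)-c_1\tau|u|$ on $U$. For a constant $c_2\ge 1$ we then have $g'/c_2\in\mathcal G_{L_0}(\lambda,\tau)$. This shows that $T_{L_0}(\lambda;A)\ge T_L(\lambda;c_2A+c_1)$, so $\kappa_{L_0}\le\kappa_L$.

The last assertions follow from Fact 2.4, with the points of $C$ included among the parameters. ∎

### 2.3 A Menu for Each Rational Exponent

Fix an integer $K\ge4$ and a rational $\kappa\in(K-1,K)$. Then $\gamma=1-(K-1)/\kappa$ lies in $(0,1/K)$. We can therefore choose a large integer $N\ge3$ and a rational $\beta=\ell/B\in(0,1)$ such that
$$\gamma=\frac{(N-2)(1-\beta)}{KN-K+1}.$$
For small $\omega>0$, define
$$s_0=\omega^{2N-2},\qquad \tau=s_0^K\omega^2,\qquad a=\omega^{(2N-4)(1-\beta)}=\tau^\gamma,\qquad\lambda=\tau^{1/\kappa}.$$
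These satisfy
$$a\lambda^{K-1}=s_0^{K-1}\omega^{2N}=\tau,\qquad \lambda\le s_0. \tag{2}$$
Given $n$, we choose $\omega$ so that $\tau^{-2}=n\lambda=n^{2\kappa/(2\kappa+1)}$.

**The cusp.** Let $d=N+B$. Write $x\in\mathbb R^d$ as $(z_1,\dots,z_N,y_1,\dots,y_B)$, and put $y_0=z_1$. Define the quartics
$$P_1=\sum_{i=1}^{N-1}(z_{i+1}-z_1z_i)^2+z_N^2(1-z_1)^2+\sum_{i=1}^{B-1}(y_i^2-y_{i-1}y_{i+1})^2+y_B^4,$$
$$P_2=z_N^2-y_\ell^4.$$
The polynomial $P_1$ has exactly two zeros. One is the origin $o$. The other is the point $q$ with all $z_i=1$ and $y_1=\dots=y_B=0$. Note that $P_2(q)=1$.

**Lemma 2.7.** *In a fixed neighborhood of $o$, with $\rho=\|x\|_2$, we have $a\,y_\ell^4\lesssim P_1(x)+s_0\min(\rho,\omega)^2$.*

*Proof.* Let $\delta=\sqrt{P_1(x)}$. Then $|z_i-z_1^i|\lesssim\delta$ and $|z_N|\lesssim\delta$, so every $|z_i|\lesssim\delta^{1/N}$.

The numbers $Y_i=|y_i|+\sqrt\delta$ satisfy $Y_i^2\le4Y_{i-1}Y_{i+1}$ and $Y_B\le2\sqrt\delta$. Thus $2^{i^2}Y_i$ is log-convex, and $Y_i\lesssim Y_0^{1-i/B}\delta^{i/(2B)}$. It follows that
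$$\rho\lesssim\delta^{1/N}\qquad\text{and}\qquad |y_\ell|\lesssim\rho^{1-\beta}\delta^{\beta/2}.$$
For the second bound, use $Y_0\le2\rho$ if $\sqrt\delta\le\rho$, and $|y_\ell|\le\rho$ otherwise. Consequently
$$a\,y_\ell^4\lesssim(\omega^{2N-4}\rho^4)^{1-\beta}(\delta^2)^\beta\le\omega^{2N-4}\rho^4+\delta^2.$$
The term $\omega^{2N-4}\rho^4$ is at most $\rho^{2N}\lesssim\delta^2$ if $\rho\ge\omega$, and at most $s_0\rho^2$ if $\rho\le\omega$. ∎

**The menu.** The next lemma provides a finite menu for which $P_1$ and $P_2$ are the only useful polynomials of degree $K$. Its proof is in Appendix A.

**Lemma 2.8.** *There are an integer $k$, a finite menu $C$ with at least two positive members, and an affine copy of $\mathbb R^d$ in $H$, called the base, in which $o\in C$ and $q\notin C$ are positive points. There are also polynomials $G_1,G_2,G_3$ on $H$, of degrees at most $K,K,K+1$, that vanish on $C$. They satisfy the following.*

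*(a) $G_1$ is nonnegative on $\Delta$, with zero set $C\cup\{q\}$, and $G_2(q),G_3(q)>0$. Outside any fixed neighborhood of $\{o,q\}$, we have $|G_2|+|G_3|\lesssim G_1$ on $\Delta$.*

*(b) Near $o$, in local coordinates $(x,f)$ in which the base is $\{f=0\}$,*
$$G_1\gtrsim P_1(x)+\|f\|_2^2,\qquad G_2\ge-O(y_\ell^4+\|f\|_2^2),\qquad G_3\ge\tfrac12\|x\|_2^2-O(\|f\|_2^2).$$

*(c) Let $R$ vanish on $C$ and have zero gradient at the positive members of $C$. If $\deg R\le K$, its restriction to the base lies in $\mathrm{span}(P_1,P_2)$. If $\deg R<K$, this restriction is zero.*

*(d) Every polynomial of degree at most $\lceil K/2\rceil$ that vanishes on $C$ vanishes on the base.*

*(e) There is a segment $X\subseteq\Delta$ such that every polynomial of degree less than $K$ that is nonnegative on $X$ and vanishes on $X\cap C$ vanishes on $X$.*

**Proposition 2.9.** *For this menu, $S_C(n,\epsilon)=O(n^{2\kappa/(2\kappa+1)})$.*

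*Proof.* For a small constant $c>0$, define a polynomial on $\mathbb R^k$ by
$$g(sv)=s^K\,\Gamma(s,v),\qquad \Gamma(s,v)=G_1(v)+c^2a\,G_2(v)+cs\,G_3(v)\qquad(v\in\Delta).$$
By (a), $\Gamma\gtrsim a$ near $q$, and $\Gamma\ge G_1/2$ away from $o$ and $q$. Near $o$, part (b) and Lemma 2.7 give, for small enough $c$,
$$\Gamma\ge\tfrac12G_1+\tfrac c2\left(s\rho^2-s_0\min(\rho,\omega)^2\right).$$
The last term is nonnegative if $s\ge s_0$, and is always at least $-s_0\omega^2$. Hence $g(sv)\ge-s\cdot s_0^K\omega^2=-\tau s$ everywhere. A constant multiple of $g$ is thus a certificate.

If $\mathrm{dist}(v,C)\ge\epsilon/2$ and $\omega$ is small, the same bounds give $\Gamma\gtrsim a$. By (2), $g(sv)\gtrsim\tau s\,(s/\lambda)^{K-1}$. Lemma 2.3 now applies with $\lambda$ replaced by a large constant multiple. ∎

## 3 Sample Complexity Lower Bounds

Throughout this section, $C$ has a positive member $b$.

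### 3.1 Hard Instances from Duality

**Definition 3.1.** A *weak $(\lambda,\tau)$-certificate* is a power series $g=\sum_{j\ge1}g_j$ such that
$$\sum_j2^j\|g_j\|\le1,\qquad g(u)\le\tau(|u|+\lambda)\ \text{ on }\hat C,\qquad g(u)\ge-\tau(|u|+\lambda)\ \text{ on }U.$$

**Lemma 3.2.** *For every $A\ge1$ there is a $c>0$ with the following property. Suppose that $y\in\Delta$ has $\mathrm{dist}(y,C)\ge1/A$, and that every weak $(\lambda,\tau)$-certificate satisfies $g(\lambda y)\le A\tau\lambda$. Then $S_C(n,\epsilon)\ge c\min(\tau^{-2},n\lambda)$ for all $\epsilon\le c$, provided this minimum is sufficiently large.*

*Proof.* We first find two measures whose moments nearly agree. Define
$$\Psi(u)=\left(u^\alpha/\sqrt{\alpha!\,b^\alpha}\right)_{\alpha\in\mathbb N^k\setminus\{0\}}\in\ell_2.$$
For a unit vector $\phi$, let $g=\langle\phi,\Psi\rangle$. Cauchy–Schwarz gives $\|g_j\|^2\le(\sum_l1/b_l)^j/j!$. Hence $\sum_j2^j\|g_j\|\le B_0$, for a constant $B_0$ depending only on $b$.

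Let $\mathcal K$ be the convex set of vectors $\int\Psi\,d\nu_0-\int\Psi\,d\nu_1$, where $\nu_0$ and $\nu_1$ are finitely supported nonnegative measures on $\hat C$ and $U$ respectively, with
$$\int(|u|+\lambda)\,d(\nu_0+\nu_1)\le A.$$
We claim that $\Psi(\lambda y)/\lambda$ is at distance less than $2AB_0\tau$ from $\mathcal K$. Otherwise, separation gives a unit vector $\phi$ with
$$g(\lambda y)/\lambda\ge At+2AB_0\tau,$$
where $t\ge0$ is the least number such that $g\le t(|u|+\lambda)$ on $\hat C$ and $g\ge-t(|u|+\lambda)$ on $U$. Then $\tau g/(t+B_0\tau)$ is a weak certificate that violates the hypothesis. Fix $\nu_0,\nu_1$ witnessing the claim.

We now describe the instances. Let $m=2c\min(\tau^{-2},n\lambda)$, and define the intensities
$$\Lambda_0=me^{|u|}(\delta_b+\nu_0),\qquad\Lambda_1=me^{|u|}(\delta_b+\nu_1+\lambda^{-1}\delta_{\lambda y}).$$
Draw vectors $u_i$ from a Poisson process with intensity $\Lambda_0$ or $\Lambda_1$, and assign them to distinct uniformly random bins. Let $W=\sum_i|u_i|$, and let $p$ have rows $u_i/W$.

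The expected number of vectors is $O(Am/\lambda)$, and $\mathbb EW=O(Am)$. For small $c$ and large $m$, the following therefore hold with probability at least $0.95$:

- There are at most $n$ vectors.
- We have $m\le W\le O(Am)$.
- Under $\Lambda_1$, at least $m/(2\lambda)$ of the vectors equal $\lambda y$.

On this event, $p\in\mathcal P_C$ under $\Lambda_0$, while $d(p)=\Omega(A^{-2})$ under $\Lambda_1$.

Draw $\mathrm{Poi}(W)$ samples from $p$, so that bin $i$ receives independent Poisson counts with means $u_i$. The numbers of bins with count vector $\alpha\ne0$ are then independent Poisson variables. Under $\Lambda_r$, their means are
$$F_{r,\alpha}=\int e^{-|u|}\frac{u^\alpha}{\alpha!}\,d\Lambda_r\ge\frac{mb^\alpha}{\alpha!}.$$
By the Hellinger bound for Poisson variables, the squared total variation distance between the two joint laws is at most
$$\sum_\alpha\left(\sqrt{F_{0,\alpha}}-\sqrt{F_{1,\alpha}}\right)^2\le\sum_\alpha\frac{(F_{0,\alpha}-F_{1,\alpha})^2}{mb^\alpha/\alpha!}\le m(2AB_0\tau)^2\le0.01.$$

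Since the bins were assigned at random, the sample sequence can be generated from these numbers by the same procedure in both cases. On the event above, it has length at least $m/2$ with probability $0.99$. A tester using $m/2$ samples would thus distinguish the two laws with advantage at least $1/3-0.12>0.1$, a contradiction. ∎

### 3.2 Lower Bound for General Menus

*Proof of Theorem 1.3.* By Section 2.2, it remains to show that for each $0<\kappa'<\kappa(C)$ there is an $\epsilon$ with $S_C(n,\epsilon)=\Omega(n^{2\kappa'/(2\kappa'+1)})$.

Choose $L>\kappa'$ so that $(1-\kappa'/L)\kappa(C)>\kappa'$. Set
$$\lambda=n^{-1/(2\kappa'+1)},\qquad\tau=\lambda^{\kappa'},\qquad\eta=\tau^{1/L},\qquad\lambda'=\lambda/\eta.$$
For a large constant $A$ and all large $n$, we have $T_L(\lambda';A)<\tau$. So there is a $y$ with $\mathrm{dist}(y,C)\ge1/A$ such that every element of $\mathcal G_L(\lambda',\tau)$ has value less than $A\tau\lambda'$ at $\lambda'y$.

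Let $g$ be a weak $(\lambda,\tau)$-certificate. Then $g(\eta u)/\eta$ is a weak $(\lambda',\tau)$-certificate. Truncating it to degree $L$ changes it by at most $\tau|u|$ on $U$. The truncation is $O(\tau)$ on $\hat C$, so each of its homogeneous parts is $O(\tau)$ on $C$. By equivalence of norms in finite dimension, each part is within $O(\tau)$ of a form vanishing on $C$.

Let $g'$ be the sum of these forms. For a constant $c_1$, we have $g'/c_1\in\mathcal G_L(\lambda',\tau)$ and
$$|g'(u)-g(\eta u)/\eta|\le c_1\tau|u|\quad\text{on }U.$$
Evaluating at $\lambda'y$ gives $g(\lambda y)\le c_1(A+1)\tau\lambda$. Lemma 3.2 completes the proof. ∎

### 3.3 Lower Bounds from the Degree

**Lemma 3.3.** *Let $K\ge2$, and let $X\subseteq\Delta$ be compact with $X\not\subseteq C$. Suppose that every polynomial of degree less than $K$ that is nonnegative on $X$ and vanishes on $X\cap C$ vanishes on $X$. Then $S_C(n,\epsilon)=\Omega(n^{1-1/(2K-1)})$ for small $\epsilon$.*

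*Proof.* By compactness and homogeneity, all polynomials $R$ of degree less than $K$ satisfy
$$\max_X|R|\lesssim\max_X(-R)_++\max_{X\cap C}|R|.$$
Take $\lambda=n^{-1/(2K-1)}$ and $\tau=\lambda^{K-1}$. For a weak certificate $g$, the polynomial $R(x)=\sum_{j<K}\lambda^jg_j(x)$ is within $\tau\lambda$ of $g(\lambda x)$. The right-hand side above is then $O(\tau\lambda)$. So $g(\lambda y)=O(\tau\lambda)$ for any fixed $y\in X\setminus C$, and Lemma 3.2 applies. ∎

*Proof of Theorem 1.2.* Everything except the bound $6/7$ follows from Theorem 1.3 and Propositions 2.5 and 2.6. For that bound, let $X$ be the intersection of $\Delta$ with the line through two positive members of $C$. A nonnegative polynomial on $X$ that vanishes at both has two double roots. So Lemma 3.3 applies with $K=4$. ∎

*Proof of Theorem 1.4.* Let $R_0$ be the defining polynomial. The upper bound follows from $\kappa_{2D}\le2D-1$.

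For the lower bound, let $R$ be nonnegative on $\Delta$ and vanish on $C$. Near a nonsingular real point, the real zeros of an irreducible polynomial are Zariski dense in its hypersurface [BCR98]. Hence $R_0$ divides $R$. The gradient of $R$ vanishes at positive members of $C$, so the same argument shows that $R_0$ divides $R/R_0$. Thus $R=0$ if $\deg R<2D$. Apply Lemma 3.3 with $X=\Delta$ and $K=2D$. ∎

### 3.4 Lower Bound for the Menus of Section 2.3

We will need to bound the coefficients of a power series by its values.

**Claim 3.4.** *Let $\varphi(s)=\sum_j\varphi_js^j$ satisfy $\sum_j|\varphi_j|=O(1)$ and $|\varphi|=O(t)$ on $[0,1]$, where $t\le1$. Then $\varphi_j=O(t^{1-\delta})$ for all fixed $j$ and $\delta\in(0,1)$.*

*Proof.* Take an integer $L>j/\delta$, and let $\eta=t^{1/L}$. The truncation of $\varphi(\eta s)$ to degree $L$ is $O(t)$ on $[0,1]$. So its coefficient $\varphi_j\eta^j$ is $O(t)$. ∎

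**Proposition 3.5.** *The menu of Lemma 2.8 satisfies $S_C(n,\epsilon)=\Omega(n^{2\kappa/(2\kappa+1)})$ for small $\epsilon$.*

*Proof.* Use the parameters of Section 2.3, and let $g$ be a weak $(\lambda,\tau)$-certificate. By Lemma 3.2, it suffices to show that $g(\lambda q)\le O(\tau\lambda)$.

Let $J=\lceil K/2\rceil$. Since $\kappa<K$, we can fix $\delta>0$ so small that
$$\tau^{-\delta}s_0\le\tau^{-\delta}\omega\le1,\qquad\tau^{-\delta}\lambda^{J}\le\tau^{1/2}. \tag{3}$$

*Values and gradients on the menu.* For $c\in C$ and $s\in[0,1]$, we have $|g(sc)|\le2\tau$. The function $x\mapsto g(sx)$ is at least $-2\tau$ on $\Delta$ and has bounded second derivatives. So its gradient at a positive $c\in C$ is $O(\sqrt\tau)$. For each fixed $j$, Claim 3.4 gives
$$g_j(c)=O(\tau^{1-\delta})\ \text{ for all }c\in C,\qquad\nabla g_j(c)=O(\tau^{1/2-\delta})\ \text{ for positive }c\in C. \tag{4}$$

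It follows that $\sum_{j\ge2}s_0^{j-1}|g_j(c)|=O(\tau)$. Indeed, (3) and (4) handle the terms up to a fixed degree $L$ with $s_0^L\le\tau$, and the norm bound handles the rest. Since $\lambda\le s_0$ and $|g(\lambda c)|\le2\tau\lambda$, we also get $g_1(c)=O(\tau)$. Thus
$$\sum_{j\ge1}s^{j-1}\max_C|g_j|=O(\tau)\qquad\text{for }s\le s_0. \tag{5}$$

*Restriction to the base.* By Lemma 2.8(d) and (5), the parts of degree at most $J$ contribute $O(\tau)$ to $g(sx)/s$, for $s\le s_0$ and bounded $x$ in the base. By Lemma 2.8(c) and (4), on the base we have
$$g_j=R_j\quad(J<j<K),\qquad g_K=a_1P_1+a_2P_2+R_K.$$
Here $a_1=O(1)$, each $R_j$ has coefficients $O(\tau^{1/2-\delta})$, and $R_j(o)=g_j(o)$. Evaluating at $q$ and using (3),
$$g(\lambda q)/\lambda=a_2\lambda^{K-1}+O\left(\tau+\tau^{1/2-\delta}\lambda^J+\lambda^K\right)=a_2\lambda^{K-1}+O(\tau). \tag{6}$$

*Evaluation in the cusp.* Let $x_\pm$ be the two base points with
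$$z_i=(\pm\omega)^i,\qquad y_i=\pm\omega^{1+(N/2-1)i/B}.$$
They lie in $\Delta$ for small $\omega$. Substitution gives
$$P_1(x_\pm)=O(\omega^{2N}),\qquad P_2(x_\pm)=-\omega^{2N}(1/a-1).$$
Since $x_\pm=O(\omega)$ and $x_++x_-=O(\omega^2)$, the average of a function over $x_\pm$ differs from its value at $o$ by $O(\omega^2)$ times a bound on its first two derivatives. Apply this to the $R_j$, and to the $g_j$ with $j>K$. Together with (2) and (5), it gives
$$-2\tau\le\frac{g(s_0x_+)+g(s_0x_-)}{2s_0}=-a_2\tau(1/a-1)+O\left(\tau+\tau^{1/2-\delta}s_0^J\omega^2+s_0^K\omega^2\right).$$
We have $s_0^K\omega^2=\tau$ and $s_0^J\omega\le\sqrt\tau$. By (3), the error term is therefore $O(\tau)$, and so $a_2\le O(a)$. Now (2) and (6) give $g(\lambda q)\le O(\tau\lambda)$. ∎

*Proof of Theorem 1.1.* Write $\theta=2\kappa/(2\kappa+1)$, where $\kappa\ge3$ is rational. If $\kappa$ is not an integer, apply Propositions 2.9 and 3.5 with $K=\lceil\kappa\rceil$.

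If $\kappa$ is an integer, take any menu of Lemma 2.8 with $K=\kappa+1$, and add $q$ to it. The new menu is the zero set of $G_1$, so $\kappa_K\le K-1$, and Proposition 2.5 gives the upper bound. Lemmas 2.8(e) and 3.3 give the lower bound. ∎

## A Omitted Proofs from Section 2

This appendix proves Lemma 2.8. We first describe $\mathrm{span}(P_1,P_2)$ by equations involving two points each. We then enforce each equation with menu points.

### A.1 Two-Point Equations

Call distinct points $x,x'\in\mathbb R^d\setminus\{o,q\}$ *matched* if $P_2/P_1$ takes the same value at both.

**Claim A.1.** *There is a finite list of matched pairs such that, for every polynomial $R$ of degree at most $K$:*

*(i) If $R/P_1$ agrees on each listed pair, then $R\in\mathrm{span}(P_1,P_2)$.*

*(ii) If $R$ vanishes at all listed points, then $R=0$.*

*Proof.* Suppose first that $R/P_1$ agrees on all matched pairs. On the line through $q$ with $z_N=1+t$ and the other coordinates fixed, we have $P_1=t^2$ and $P_2=(1+t)^2$. Put $\zeta=1+1/t$, so that $P_2/P_1=\zeta^2$.

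On this line, $R/P_1$ is an even rational function of $\zeta$. It is $O(\zeta^2)$ at infinity, and its only possible finite pole is $\zeta=1$. Evenness excludes that pole, so $R/P_1=a_1+a_2\zeta^2$ for some constants $a_1,a_2$. Every point near $q$ and off the line is matched with a point on the line. Hence $R=a_1P_1+a_2P_2$ on an open set, and therefore everywhere.

These are linear conditions on a finite-dimensional space, so finitely many pairs suffice for (i).

For (ii), note that every point with $y_1\ne0$ is matched with its image under $y_i\mapsto(-1)^iy_i$. We add finitely many such pairs, chosen so that no nonzero polynomial of degree at most $K$ vanishes on all of them. ∎

### A.2 The Paths

Regard $P_1,P_2$ as quartic forms in $\xi=(\xi_0,\dots,\xi_d)$, with $x$ corresponding to $(1,x)$. For each listed pair, rescale $(1,x)$ and $(1,x')$ to vectors $v,v'$ with $P_1(v)=P_1(v')=1$. These are linearly independent, and $P_2(v)=P_2(v')$.

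Join $v$ to $v'$ by two paths $v,e_1,\dots,e_r,v'$, one with $r=2$ and one with $r=3$. Every internal vertex of every path is a new basis vector. The coordinate of $e_i$ is denoted $f_i$, so the enlarged space has coordinates $(\xi,f)$. Let $k$ be its dimension.

Each edge $\{p,p'\}$ spans a plane $\{tp+t'p'\}$, and we call $p\pm p'$ its *marked points*. Let $\mathcal Z$ be the union of these planes and the subspace $\{f=0\}$.

**Extending the quartics.** For $P\in\{P_1,P_2\}$, define
$$\tilde P=P(\xi)+\sum_{\text{paths}}\Big[f_1^2D_v(\xi)+f_r^2D_{v'}(\xi)+P(v)\Big(\sum_{i\le r}f_i^4-2\sum_{i<r}f_i^2f_{i+1}^2\Big)\Big],$$
where $D_v$ is a quadratic form with $\nabla D_v(v)=-\nabla P(v)$. Euler's identity gives $D_v(v)=-2P(v)$. Thus $\tilde P=P(v)(t^2-t'^2)^2$ on each plane of the path.

The full gradient of $\tilde P$ vanishes at every marked point:

- The derivatives within the plane vanish by the formula just obtained.
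- The other $f$-derivatives vanish because $\tilde P$ is even in each $f_i$.
- The $\xi$-derivatives vanish on end edges by the choice of $D_v$, and on internal edges because $\xi=0$ there.

**Extending a quintic.** Let $P_3=\xi_0^3(\xi_1^2+\dots+\xi_d^2)$. For each end $v$ of each path, number the internal vertices starting from that end, and add to $P_3$ the term
$$f_1^2E_v(\xi)+f_1^2(f_1^2-f_2^2)L_v(\xi).$$
Here $L_v$ is a linear form with $L_v(v)=P_3(v)$, and $E_v$ is a cubic form with $\nabla E_v(v)=-\nabla P_3(v)-\nabla L_v$. Call the result $\tilde P_3$.

Euler's identity gives $E_v(v)=-2P_3(v)$. It follows that $P_3$ plus the added term vanishes, with its gradient, at $v\pm e_1$. At every other marked point, either $f_1=0$, or $\xi=0$ and $f_1^2=f_2^2$. In both cases the added term vanishes to second order, and so does $P_3$ when $\xi=0$. Hence $\tilde P_3$ and its gradient vanish at all marked points.

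**A quartic vanishing on $\mathcal Z$.** Let $Q$ be the sum of the squares of the following quadrics:

- $f_if_j$, for all distinct nonadjacent internal vertices, on the same path or on different paths;
- $f_iL(\xi)$, where $L$ ranges over a basis of the linear forms vanishing at the path endpoint adjacent to $e_i$, or over a basis of all linear forms if there is no such endpoint.

At a zero of $Q$, at most two $f$-coordinates are nonzero. If two are nonzero, their vertices are adjacent and $\xi=0$. If only one is nonzero, then $\xi$ is a multiple of the adjacent endpoint, or is zero if there is none. So the zero set of $Q$ is $\mathcal Z$.

At a point $tp+t'p'$ with $tt'\ne0$, the differentials of these quadrics span the annihilator of the plane. We check the two types of edges.

- On $\{v,e_1\}$, they include $df_j$ for all $e_j\ne e_1$ not adjacent to $e_1$, and $dL$ for all $L$ with $L(v)=0$. They also include $df_2$, from a quadric $f_2L$ with $L(v)\ne0$.
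- On an internal edge, every other internal vertex is nonadjacent to one of its ends, which gives the other $df_j$. The forms $L$ attached to its two ends together span all linear forms in $\xi$.

Finally, $o$ and $q$ are not listed points. Hence $Q\gtrsim\|f\|_2^2$ near both.

### A.3 The Menu

Choose a generic linear form $\nu(f)$, and let $H=\{\xi_0+\nu(f)=1\}$. Every vertex and marked point has a scalar multiple in $H$, with which we identify it as a point. Each edge plane meets $H$ in a line. The base is $H\cap\{f=0\}$.

Choose a generic linear form $\mu(f)$, called the *height*. It is zero on the base and nonconstant on each edge line. Write $K=2h+\iota$ with $\iota\in\{0,1\}$. Choose distinct nonzero numbers $r_1,\dots,r_{h-2}$, different from the heights of all vertices and marked points. Choose $r_0>0$ larger than all these numbers and heights. Define, on $H$,
$$M=(1-\mu/r_0)^\iota\prod_{i=1}^{h-2}(1-\mu/r_i)^2.$$
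This polynomial has degree $K-4$ and equals $1$ on the base.

The menu $C$ consists of $o$ and, on each edge line, the following points:

- the two marked points;
- the points of heights $r_1,\dots,r_{h-2}$;
- if $\iota=1$, the point of height $r_0$.

If $\iota=0$, let $\Delta\subset H$ be a simplex containing $C\cup\{q\}$ in its interior. If $\iota=1$, start with a simplex in $\{\mu\le r_0\}$ that has a facet in $\{\mu=r_0\}$, and dilate it about a relative interior point of that facet. For a large dilation, the menu points of height $r_0$ lie in the facet, and the rest of $C\cup\{q\}$ lies in the interior. Barycentric coordinates identify $\Delta$ with the distributions on $[k]$. Each edge line then carries $h\ge 2$ positive members of $C$ and $\iota$ members on the boundary.

### A.4 Proof of Lemma 2.8

For a large constant $A$, set
$$G_1=M\tilde P_1+AQ,\qquad G_2=M\tilde P_2,\qquad G_3=M\tilde P_3.$$
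These have the required degrees and vanish on $C$.

*Parts (a) and (b).* On $\mathcal Z\cap\Delta$, the polynomial $M\tilde P_1$ is nonnegative, with zero set $C\cup\{q\}$. We examine each kind of zero.

At a positive menu point on an edge line, every $M\tilde P_i$ vanishes to second order. The second derivative of $M\tilde P_1$ along the line is positive. The Hessian of $Q$ is positive semidefinite, and its kernel is the direction of the line. For large $A$, the Hessian of $G_1$ is therefore positive definite, and $|G_2|+|G_3|\lesssim G_1$ nearby.

Near a boundary menu point, within $\Delta$, we have $M\tilde P_1\gtrsim r_0-\mu\ge0$ and $|G_2|+|G_3|\lesssim r_0-\mu$. The edge line crosses the facet transversally, so this point is an isolated zero of $G_1$.

Near $o$ and $q$, use the coordinates $x=(\xi_1,\dots,\xi_d)/\xi_0$ and $f$. There $\tilde P_i=P_i(\xi)+O(\|f\|_2^2)$, both $M$ and $\xi_0$ are close to $1$, and $Q\gtrsim\|f\|_2^2$. For large $A$, this gives $G_1\gtrsim P_1(x)+\|f\|_2^2$ near both points. It also gives the other inequalities in (b), and $G_2(q),G_3(q)>0$.

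On the compact complement of these neighborhoods, $M\tilde P_1$ is positive wherever $Q=0$. Increasing $A$ makes $G_1$ positive there and preserves the local bounds.

*Part (c).* Homogenize $R$ and $M$ to degrees $K$ and $K-4$. On each edge line, $R$ has $h$ double roots and $\iota$ further roots. So on the corresponding plane it is a constant multiple of $M\cdot(t^2-t'^2)^2$. Since $M$ is nonzero at the vertices, $R/M$ takes the same value at the vectors $p$ and $p'$.

Following a path gives $R(v)/M(v)=R(v')/M(v')$. In affine coordinates on the base, this says that $R(x)/P_1(x)=R(x')/P_1(x')$. Claim A.1(i) now applies. If $\deg R<K$, then $R$ vanishes on every edge line, and Claim A.1(ii) applies.

*Part (d).* Let $M_0$ be the product of the distinct factors of $M$. Each edge line carries $h+\iota=\lceil K/2\rceil$ menu points. A form $R$ of this degree vanishing on $C$ is therefore a constant multiple of $M_0\cdot(t^2-t'^2)$ on each plane. Thus $R/M_0$ takes opposite values at the two ends of every edge. The two paths from $v$ to $v'$ have three and four edges, which forces $R(v)=R(v')=0$. Claim A.1(ii) shows that $R$ vanishes on the base.

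*Part (e).* Let $X$ be the intersection of an edge line with $\Delta$. A nonnegative polynomial on $X$ that vanishes on $X\cap C$ has at least $2h+\iota=K$ roots, counted with multiplicity. If its degree is less than $K$, it is zero on $X$. ∎
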